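# A SHORT PROOF OF THE MARTINGALE SOLUTION TO SHORTFALL RISK MINIMIZATION IN A FINITE MARKET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-contained proof is given of Kociński's theorem on minimizing the expected shortfall in a finite market, when the initial capital is below the super-replication cost and the final wealth may be negative. The optimal strategy and the optimal martingale measure are both obtained from one maximization of a quadratic polynomial on a cube. The published formula for the optimal claim is proved for strictly positive claims. For claims with zeros it can fail; we prove a corrected form valid for all claims and determine exactly when the published one holds.

2020 *Mathematics Subject Classification:* Primary 91G20; Secondary 90C05.

*Key words and phrases:* expected shortfall, martingale measure, super-hedging, quadratic penalty.

**1. Introduction.** A seller who cannot afford to super-hedge a contingent claim may try to make the expected uncovered part of the claim as small as possible. Under the requirement that the wealth be nonnegative, this problem was treated in [3] and, in discrete time, in [12]. Without that requirement, binomial and multinomial models were solved by dynamic programming (see [14], [15]), and finite complete markets by an exchange argument in [8]. Kociński [6, Theorem 3.13] treated finite markets that need not be complete. He showed that the minimal risk is the value of a maximization problem over martingale measures, and that the loss should be confined to the states where the optimal measure has its largest density.

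The proof in [6] rests on the duality theorem of [12] for the constrained problem, which uses the method of [2], and on the super-hedging theorem of [13]. A constant is added to the claim and to the capital, the constant is sent to infinity, and convergent subsequences of primal and dual solutions are extracted. One could instead invoke the duality theorem of linear programming, as is customary on finite trees (cf. [5]). This moves the difficulty into that theorem, whose usual proof passes through the closedness of finitely generated cones, separation and Farkas' lemma (see [4]).

The proof below needs none of these results and involves no passage to a limit. It uses two facts of calculus: a continuous function attains its extrema on a compact set, and at a maximum point on a cube a nonzero partial derivative forces the corresponding coordinate to an endpoint.

The quadratic penalty we use is a classical device. It yields Lagrange multipliers in [11] and linear programming duality in [7], in both cases through a limit in the penalty parameter. The method of [7] is the closest to ours. It is also known that, for a solvable linear program, a finite value of the parameter already gives an exact multiplier (see [1], [9], [10]). Our simplification is to choose the parameter by inspecting the finitely many faces of the cube. This gives the existence of the strategy, the existence of the measure and the relation between them in one step. The remaining steps, inequality (3.5) and the truncation of the wealth at the claim, appear in [6, Lemmas 3.12 and 3.9] and are proved again here.

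One detail of the statement in [6] needs correction. On the set where a loss is allowed, the optimal claim is written there as a multiple of the original claim. This can be impossible when the original claim vanishes on that set. Theorem 3.2 below gives this representation in every case in which it is true, and all the other assertions of [6, Theorem 3.13] with no additional assumption.

Section 2 fixes the notation. Section 3 contains the proof and a binomial example showing that the correction is necessary.

**2. The model.** Let $\Omega$ be a finite set and $P$ a probability on it with $P(\{\omega\})>0$ for every $\omega$. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ be a filtration, with $\mathcal F_0$ trivial and $\mathcal F_T=2^\Omega$. The interest rate is zero and the stock price $(S_t)_{t=0}^T$ is a positive adapted process.

The set $B$ of *trading strategies* consists of all adapted real processes $\beta=(\beta_t)_{t=0}^{T-1}$. With initial capital $x$, the final wealth of $\beta$ is

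$$V_T(x,\beta)=x+\sum_{t=0}^{T-1}\beta_t(S_{t+1}-S_t).$$

We call $\beta$ a *super-hedging strategy* for a random variable $X$ at the capital $x$ if $V_T(x,\beta)\ge X$.

Let $\mathbf Q$ be the set of all probabilities on $\Omega$, equivalent to $P$ or not, under which $S$ is a martingale. For $Q\in\mathbf Q$ put

$$G_Q=\frac{dQ}{dP},\qquad y_Q=\frac1{\max_\omega G_Q(\omega)},$$

so that $0\le y_QG_Q\le1$.

List as $g_1,\dots,g_N$ the random variables $\mathbf 1_A(S_{t+1}-S_t)$, where $0\le t<T$ and $A$ is an atom of $\mathcal F_t$. A strategy is a choice of one number $b_j$ for each such pair $(t,A)$. Directly from the definitions,

$$V_T(x,\beta)=x+\sum_{j=1}^N b_jg_j,$$

and a probability $Q$ belongs to $\mathbf Q$ if and only if $E^Q(g_j)=0$ for all $j$. In particular,

$$(2.1)\qquad E^Q(V_T(x,\beta))=x\qquad\text{for all }\beta\in B,\ Q\in\mathbf Q.$$

In [6] it is also assumed that $x>0$ and that an equivalent martingale measure exists. Neither assumption will be used.

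**3. Minimization of the expected shortfall.** Fix a *contingent claim*, that is, a random variable $H\ge0$. Its *super-replication cost* is

$$V^*=\inf\{v\in\mathbb R: V_T(v,\beta)\ge H\text{ for some }\beta\in B\}.$$

For an initial capital $x$, let $\mathbf X(x,H)$ be the set of random variables $X\le H$ with $E^Q(X)\le x$ for all $Q\in\mathbf Q$. The dynamic, static and auxiliary problems of [6] are, respectively,

$$(3.1)\qquad \inf_{\beta\in B}E^P\big((H-V_T(x,\beta))^+\big),$$

$$(3.2)\qquad \inf_{X\in\mathbf X(x,H)}E^P(H-X),$$

$$(3.3)\qquad \sup_{Q\in\mathbf Q}\,y_Q\big(E^Q(H)-x\big).$$

**3.1. Maximization on a cube.** We regard the $[0,1]$-valued random variables as the points of the cube $[0,1]^\Omega$. A *face* is a subset of the cube obtained by fixing some of the coordinates, possibly none, each at $0$ or at $1$.

LEMMA 3.1. *There exist $\beta^*\in B$ and $Z^*\in[0,1]^\Omega$ such that $E^P(Z^*g_j)=0$ for all $j$ and, with $R=H-V_T(x,\beta^*)$,*

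$$Z^*=1\ \text{ on }\{R>0\},\qquad Z^*=0\ \text{ on }\{R<0\}.$$

*Proof.* For $\lambda>0$ consider the polynomials

$$D(Z)=\frac12\sum_{j=1}^N\big(E^P(Zg_j)\big)^2,\qquad F(Z)=E^P\big(Z(H-x)\big)-\lambda D(Z).$$

On a face containing no zero of $D$, the minimum of $D$ is positive. The first term of $F$ is bounded on the cube and there are finitely many faces, so we can fix $\lambda$ so large that $F<0$ on every such face.

Let $W$ maximize $F$ on the cube, and let $\beta^*$ be the strategy with $b_j=\lambda E^P(Wg_j)$. Then

$$\frac{\partial F}{\partial Z(\omega)}(W)=P(\{\omega\})\Big(H(\omega)-x-\sum_{j=1}^Nb_jg_j(\omega)\Big)=P(\{\omega\})R(\omega).$$

Hence $W$ lies in the face

$$\big\{Z\in[0,1]^\Omega: Z=1\text{ on }\{R>0\},\ Z=0\text{ on }\{R<0\}\big\}.$$

Since $F(W)\ge F(0)=0$, the choice of $\lambda$ shows that this face contains a zero $Z^*$ of $D$. ∎

**3.2. Solution of the three problems.** We now obtain Theorem 3.13 of [6], with the correction described in the introduction.

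THEOREM 3.2. *In the finite market of Section 2, let $x<V^*$. Then problems (3.1), (3.2) and (3.3) have solutions, and their optimal values are equal. For every solution $\widehat X$ of (3.2) and every solution $\widehat Q$ of (3.3) the following hold.*

(i) *$\widehat X=H$ on $\{y_{\widehat Q}G_{\widehat Q}<1\}$. Moreover, there is a random variable $C\le1$ with*

$$(3.4)\qquad \widehat X=H\mathbf 1_{\{y_{\widehat Q}G_{\widehat Q}<1\}}+HC\,\mathbf 1_{\{y_{\widehat Q}G_{\widehat Q}=1\}}$$

*if and only if $\widehat X=0$ on $\{H=0\}$. In particular, such a $C$ always exists when $H$ is strictly positive.*

(ii) *Every super-hedging strategy for $\widehat X$ at the capital $x$ solves (3.1).*

*Proof.* For $X\in\mathbf X(x,H)$ and $Q\in\mathbf Q$ we have $H-X\ge0$, $y_QG_Q\le1$ and $E^Q(X)\le x$. Therefore

$$(3.5)\qquad E^P(H-X)\ \ge\ E^P\big(y_QG_Q(H-X)\big)\ \ge\ y_Q\big(E^Q(H)-x\big).$$

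For $\beta\in B$, the variable $X_\beta=\min\{H,V_T(x,\beta)\}$ lies in $\mathbf X(x,H)$ by (2.1), and $H-X_\beta=(H-V_T(x,\beta))^+$. Thus

$$\text{value of (3.1)}\ \ge\ \text{value of (3.2)}\ \ge\ \text{value of (3.3)}.$$

Take $\beta^*$, $Z^*$ and $R$ from Lemma 3.1. As $x<V^*$, the variable $R$ is positive somewhere, so $\max Z^*=1$. The probability $Q^*$ with density $Z^*/E^P(Z^*)$ therefore satisfies $y_{Q^*}G_{Q^*}=Z^*$. It belongs to $\mathbf Q$ because $E^P(Z^*g_j)=0$ for all $j$. Since $R^+=Z^*R$, (2.1) gives

$$E^P(R^+)=E^P(Z^*R)=y_{Q^*}E^{Q^*}(R)=y_{Q^*}\big(E^{Q^*}(H)-x\big).$$

So the three values coincide, and they are attained at $\beta^*$, $X_{\beta^*}$ and $Q^*$.

(i) For the optimal pair $(\widehat X,\widehat Q)$ the two ends of (3.5) are equal. Hence the nonnegative variable $(1-y_{\widehat Q}G_{\widehat Q})(H-\widehat X)$ has mean zero under $P$, and so vanishes. This is the first assertion. If $\widehat X=0$ on $\{H=0\}$, then (3.4) holds with $C=\widehat X/H\le 1$ on $\{H>0\}$ and $C=1$ elsewhere. Conversely, the right side of (3.4) vanishes on $\{H=0\}$.

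(ii) If $V_T(x,\beta)\ge\widehat X$, then $(H-V_T(x,\beta))^+\le H-\widehat X$. The expected shortfall of $\beta$ is thus at most the common optimal value. ∎

REMARK 3.3. The strategy $\beta^*$ super-hedges the solution $X_{\beta^*}$ found above. In fact every $X\in\mathbf X(x,H)$ can be super-hedged at the capital $x$, so (ii) is never vacuous. Indeed, Lemma 3.1 uses neither $H\ge0$ nor $x<V^*$, and we may apply it to $X$ in place of $H$. The resulting $Z^*$ is zero or a positive multiple of some $G_Q$ with $Q\in\mathbf Q$. Hence $E^P(R^+)=E^P(Z^*R)=E^P(Z^*(X-x))\le0$, that is, $V_T(x,\beta^*)\ge X$.

**3.3. A binomial example.** In [6] a solution of the form (3.4) is asserted to exist for every claim $H\ge0$. A call option in a one-period model shows that this cannot be maintained.

Let $T=1$ and $\Omega=\{u,d\}$, and write random variables and measures as pairs of values at $(u,d)$. Take

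$$P=\big(\tfrac23,\tfrac13\big),\qquad S_0=2,\qquad S_1=(3,1),\qquad H=(S_1-2)^+=(1,0),\qquad x=\tfrac14.$$

The only martingale measure is $Q=(\frac12,\frac12)$. It is equivalent to $P$, and $0<x<V^*=\frac12$, so all the assumptions of [6] hold. Here $y_Q=\frac23$ and $y_QG_Q=(\frac12,1)$. Since $H(d)=0$, the right side of (3.4) equals $H$ for every $C$. But $H\notin\mathbf X(x,H)$, because $E^Q(H)=\frac12>x$.

The solution of (3.2) is $\widehat X=(1,-\frac12)$. It is replicated by holding $\frac34$ of a share, and its expected shortfall is $\frac16=y_Q(E^Q(H)-x)$. As Theorem 3.2 states, it agrees with $H$ on $\{y_QG_Q<1\}$.
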